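# HOW FLAT MUST A FAMILY BE TO BE NORMAL? SHARP STABILITY OF TOTAL FLATNESS IN PREFERRED POINT GEOMETRY

Claude

*Autonomous unpublished manuscript*

Total flatness is the condition under which Critchley, Marriott and Salmon identified the Kullback–Leibler divergence with half a squared preferred point distance. We determine what the condition implies when it holds only approximately. Let the parameter range over a ball of radius $r\in[1,\infty]$ in $\mathbf R^p$. Suppose that, in these coordinates and for every preferred point, the preferred point metric and the mean score agree with those of $N(\theta,I)$ up to relative error $\varepsilon=e^{-L}$, where $L\ge1$. The greatest possible Le Cam distance from the family $N(\theta,I)$ is then, up to absolute constants,

$$\min\left\{1,\ \frac{p\,\min(r,\sqrt p)\,\ln(e+L/r^2)}{L}\right\}.$$

The upper bound assumes no exponential structure. The lower bound is attained by full exponential families on lattices. In particular, as $p\to\infty$, a family can be flat on all of $\mathbf R^p$ to any prescribed accuracy $\exp\{-o(p^{3/2})\}$ while its distance from $N(\theta,I)$ tends to the maximum value $1$.

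*Key words and phrases.* Deficiency, discrete normal distribution, Kullback–Leibler divergence, lattice, Le Cam distance, preferred point, stability, total flatness.

**1. Introduction.** A flatness condition in geometry is an identity, and a statistical model will at best satisfy it approximately. Its value therefore depends on two questions:

1. *classification*: which families satisfy it exactly?
2. *stability*: how close to these must a family be if it nearly satisfies it?

Critchley, Marriott and Salmon (1994), henceforth CMS, introduced total flatness in order to compare the Kullback–Leibler divergence with the geodesic distance defined by the covariance of the score. Their Theorem 4 answers the first question for full exponential families: the log-likelihood must be quadratic in the canonical parameter, and the canonical statistic is then normal. A further characterisation appears in Critchley, Marriott and Salmon (2002). This paper answers the second question for general families, with one coordinate system serving all preferred points. We measure closeness by Le Cam's distance, which compares the risks attainable in all bounded decision problems.

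That nearly quadratic log-likelihoods lead to nearly normal experiments is the basis of local asymptotic normality [see Le Cam and Yang (2000)]. Geyer (2013) develops the principle without reference to a sample size, as a continuity statement in fixed dimension. Rates in Le Cam's distance are known for particular sampling models [see, e.g., Carter (2002) and Ray and Schmidt-Hieber (2018)]. Logarithmic stability is familiar from another characterisation of the normal law, Cramér's decomposition theorem [Sapogov (1951) and Maloshevskii (1968)]. We know of no earlier sharp bound in terms of the departure from total flatness, even for $p=1$.

The bound obtained here is sharp simultaneously in the error, the dimension and the size of the parameter set. It shows that the classification of CMS is stable, but only logarithmically. It also shows that the accuracy required is extreme in high dimensions. On $\mathbf R^p$, the observed information can be within $e^{-p}$ of the identity, at every sample point and every parameter value, in a model whose distance from $N(\theta,I)$ is nearly $1$.

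Our examples start from discrete normal laws on lattices. Their nearly constant normalising constants and moments are well known from the work of Banaszczyk (1993) and Micciancio and Regev (2007). What we add is a lower bound for their deficiency, a reweighting suited to bounded parameter sets, and a proof that no family is worse by more than a constant factor.

Section 2 contains the definitions and the exact classification (Theorem 1). Section 3 gives the examples and lower bounds (Theorems 2 and 3), and Section 4 the matching upper bound (Theorem 4). All proofs are collected in the Appendix.

**2. Total flatness and the Le Cam distance.** Let $\mathcal E=\{P_\theta\}$ be a family on a standard Borel space $\Omega$. We assume that it has positive densities $f_\theta$, with respect to a measure $P$, which are continuously differentiable in $\theta\in\mathbf R^p$. Put

$$S_\theta=\nabla_\theta\ln f_\theta,\qquad T_\theta=\theta+S_\theta .$$

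We write $B(x,r)$ for a closed ball and $B_r=B(0,r)$, with $B_\infty=\mathbf R^p$. The density of $N(0,vI)$ is $\gamma_v$, and $\gamma=\gamma_1$. The letters $c$ and $C$ denote positive absolute constants which may change from line to line.

2.1. *The exact condition.* At the preferred point $\phi$, the two tensors of CMS are

$$\mu^\phi(\theta)=\mathbf E_\phi S_\theta,\qquad g^\phi(\theta)=\mathbf{Cov}_\phi S_\theta .$$

The Fisher information is $g(\phi)=g^\phi(\phi)$.

DEFINITION. The family is *totally flat in the coordinates* $\theta$ if, for every $\phi$, the matrix $g^\phi(\theta)$ does not depend on $\theta$ and $\mu^\phi(\theta)$ is linear in $\theta-\phi$.

Here the same coordinates serve every $\phi$, as the canonical coordinates do in Theorem 4 of CMS. We make no claim about the weaker condition in which they may vary with $\phi$.

THEOREM 1. *Let $\theta$ range over a convex open set, and assume the regularity conditions of CMS. The family is totally flat in these coordinates if and only if, after an affine change of $\theta$, it has a sufficient statistic with law $N(\theta,I)$.*

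Thus the exponential form need not be assumed. This is a simple instance of the fact that equality in the Cramér–Rao inequality forces an exponential family [Wijsman (1973)]. It identifies the family with which nearly flat ones should be compared.

2.2. *The approximate condition.* From now on the parameter set is $B_r$, with $1\le r\le\infty$, and $0<\varepsilon\le1/e$.

DEFINITION. The family is *$\varepsilon$-flat* on $B_r$ if, for all $\phi,\theta\in B_r$,

$$\|g^\phi(\theta)-I\|\le\varepsilon,\qquad |\mu^\phi(\theta)-(\phi-\theta)|\le\varepsilon|\phi-\theta|,$$

where $\|\cdot\|$ is the operator norm.

The radius $r$ is therefore measured in standard errors. Let $d_{kl}$ be the Kullback–Leibler divergence and $D(\phi,\theta)$ the squared $g^\phi$-geodesic distance. Integration along paths shows that both $2d_{kl}(\phi,\theta)$ and $D(\phi,\theta)$ lie between $(1-\varepsilon)|\theta-\phi|^2$ and $(1+\varepsilon)|\theta-\phi|^2$. So the identity $d_{kl}=D/2$ of CMS holds up to relative error $O(\varepsilon)$.

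EXAMPLE 1. Let $\nu$ be a nonzero measure on $\mathbf R^p$ such that $M=\nu*\gamma$ is finite everywhere. Then

$$P_\theta(dx)=\gamma(x-\theta)\,\nu(dx)/M(\theta)\tag{1}$$

is a full exponential family with cumulant function $\psi=|\theta|^2/2+\ln M$. Here $g^\phi(\theta)=\nabla^2\psi(\phi)$ and $\mu^\phi(\theta)=\nabla\psi(\phi)-\nabla\psi(\theta)$. The family is thus $\varepsilon$-flat if

$$\|\nabla^2\psi-I\|\le\varepsilon\quad\text{on }B_r.\tag{2}$$

The function $M$ is entire. By Cauchy's inequality for $\ln M$, condition (2) holds if $|M-1|\le\varepsilon/10$ at all complex points within distance $1$ of $B_r$.

2.3. *Comparison of experiments.* Let $\|\cdot\|_1$ denote the $L^1$ norm of a function or signed measure.

DEFINITION. For families $\mathcal E=\{P_\theta\}$ and $\mathcal F=\{F_\theta\}$ indexed by $B_r$, the *deficiency* is

$$\delta(\mathcal E,\mathcal F)=\inf_\Pi\ \sup_{\theta\in B_r}\tfrac12\|\Pi P_\theta-F_\theta\|_1,$$

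where $\Pi$ ranges over Markov kernels. The *Le Cam distance* is $\Delta(\mathcal E,\mathcal F)=\max\{\delta(\mathcal E,\mathcal F),\delta(\mathcal F,\mathcal E)\}$.

The distance is at most $1$ and satisfies the triangle inequality [see Torgersen (1991)]. Since randomisation is allowed, a discrete family can be arbitrarily close to a continuous one. We write $\mathcal N_v=\{N(\theta,vI):\theta\in B_r\}$ and $\mathcal N=\mathcal N_1$, and put

$$L=\ln\frac1\varepsilon,\qquad k=\frac{L}{\ln(e+L/r^2)},\qquad t=\min(r,\sqrt p).$$

**3. Almost flat families on lattices.** Convolution with $\gamma$ multiplies a frequency $\xi$ by $e^{-|\xi|^2/2}$. In Example 1 the preferred point tensors are therefore very insensitive to the fine structure of $\nu$.

EXAMPLE 2. Let $\Lambda$ be a lattice of covolume $V$, and let $\nu_z$ put mass $V$ at each point of $\Lambda+z$. Let $\Lambda^\circ$ be the lattice of those $\xi$ with $\xi\cdot x\in2\pi\mathbf Z$ for all $x\in\Lambda$. Poisson summation gives

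$$\nu_z*\gamma_v(u)=\sum_{\xi\in\Lambda^\circ}e^{-v|\xi|^2/2}e^{i\xi\cdot(u-z)},\qquad u\in\mathbf C^p.\tag{3}$$

Denote by $\mathcal E_z$ the family (1) with $\nu=\nu_z$. It is very nearly flat when $\Lambda^\circ$ has no short nonzero vector.

On a bounded ball the flatness can be improved further by changing the masses slightly so as to match normal moments. This gives our main lower bound.

THEOREM 2. *For every $p\ge1$, $1\le r\le\infty$ and $0<\varepsilon\le1/e$, there is a full exponential family on a translate of a lattice which satisfies* (2) *and whose restriction $\mathcal E$ to $B_r$ has*

$$\delta(\mathcal N,\mathcal E)\ge c\min(1,\,tp/k).$$

The following heuristic explains the exponent when $r=\infty$ and $L\ge p$. Flatness requires the nonzero vectors of $\Lambda^\circ$ to have length of order at least $\sqrt L$. If $\Lambda^\circ$ is a dense packing, a typical point then lies at distance of order $p/\sqrt L$ from $\Lambda$. An estimator that must take its values in $\Lambda$ suffers an extra squared error of order $p^2/L$ in the normal experiment, and none in the lattice experiment. The squared error fluctuates on the scale $\sqrt p$, and the ratio is $p^{3/2}/L$.

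When this ratio is large, the two experiments separate completely.

THEOREM 3. *Let $r=\infty$ and $p\to\infty$, with $1\le L=o(p^{3/2})$. There are lattices for which the families $\mathcal E_0$ of Example* 2 *satisfy* (2) *and $\Delta(\mathcal E_0,\mathcal N)\to1$. Moreover,*

$$\liminf_{p\to\infty}\ \inf_\Sigma\ \Delta\big(\mathcal E_0,\{N(\theta,\Sigma):\theta\in\mathbf R^p\}\big)\ge\tfrac12 .$$

The second assertion shows that a better choice of covariance matrix does not rescue the normal approximation.

**4. The stability theorem.** The lattice examples are extremal, up to a constant, among all families.

THEOREM 4. *For every $p\ge1$, $1\le r\le\infty$ and $0<\varepsilon\le1/e$, every $\varepsilon$-flat family $\mathcal E$ on $B_r$ satisfies*

$$\Delta(\mathcal E,\mathcal N)\le C\,tp/k .$$

The proof has three stages. Near equality in the Cramér–Rao inequality first reduces the family to the form (1). For this we use Le Cam's device of a scoring step from a discretised preliminary estimate. Analytic continuation and positivity then show that $\nu$ locally resembles Lebesgue measure at frequencies up to order $\sqrt k$. Finally, noise containing only those frequencies carries each experiment to the other. The passage from continuous to discrete observations resembles the randomised rounding of Peikert (2010), although here $\nu$ need have no lattice structure.

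Let $\Delta^*(p,r,\varepsilon)$ be the supremum of $\Delta(\mathcal E,\mathcal N)$ over $\varepsilon$-flat families on $B_r$. Theorems 2 and 4 together give the following.

COROLLARY. *In the above range of parameters, $\Delta^*(p,r,\varepsilon)$ lies between two absolute positive multiples of $\min(1,tp/k)$. In particular:*

(i) *For fixed $p$ and $r$, as $\varepsilon\to0$, its order is $\ln\ln(1/\varepsilon)/\ln(1/\varepsilon)$ if $r<\infty$, and $1/\ln(1/\varepsilon)$ if $r=\infty$.*

(ii) *For fixed $r<\infty$ and $p\to\infty$, it tends to zero if and only if $\ln(1/\varepsilon)/(p\ln p)\to\infty$.*

(iii) *For $r\ge\sqrt p$ and $p\to\infty$, it tends to zero if and only if $k/p^{3/2}\to\infty$. For $r=\infty$ this means $\ln(1/\varepsilon)/p^{3/2}\to\infty$.*

## APPENDIX

Below, $Z$ is a standard normal vector and $|B|$ is the volume of $B$. For complex vectors, $u\cdot v$ is bilinear and $|u|$ is the Hermitian norm. We use the following standard facts.

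- A $d$-separated subset of a ball of radius $D$ has at most $(1+2D/d)^p$ points.
- There is a net of at most $5^p$ unit vectors $v$ such that $|x|\le2\max_v v\cdot x$ for all $x$.
- $|B_1|^2\le(2\pi e/p)^p$ and $|B_R|\le e^{\pi R^2}$.

PROOF OF THEOREM 1. By Theorem 3 of CMS, total flatness gives $d_{kl}(\phi,\theta)=\frac12(\theta-\phi)^{\mathsf T}g(\phi)(\theta-\phi)$, and hence $\mu^\phi(\theta)=-g(\phi)(\theta-\phi)$. Also $g^\phi(\theta)=g(\phi)$. The $P_\phi$-covariance of $S_\theta$ with $S_\phi$ is $\partial\mu^\phi(\theta)/\partial\phi$. Therefore

$$\mathbf{Cov}_\phi(S_\theta-S_\phi)_{il}=\sum_j(\partial_lg_{ij}+\partial_ig_{lj})(\phi)\,(\theta-\phi)^j .$$

This matrix is nonnegative definite and linear in $\theta-\phi$, so it vanishes. The array $\partial_lg_{ij}$ is then skew in $(l,i)$ and symmetric in $(i,j)$, so it is zero.

After an affine change we may assume that $g=I$ and that $0$ is a parameter value. We have shown that $S_\theta-S_0$ equals its mean $-\theta$ almost surely. By continuity this holds for all $\theta$ at once, so $f_\theta=f_0\exp(\theta\cdot S_0-|\theta|^2/2)$. Thus $S_0$ is sufficient. Under $P_0$ it has the standard normal Laplace transform near $0$, so its law under $P_\theta$ is $N(\theta,I)$. The converse follows from the factorisation theorem. □

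For Theorem 2 we need three lemmas. The first uses the Minkowski–Hlawka theorem in this form: in every dimension there is a lattice packing of equal balls with density at least $2^{-p}$ [see Rogers (1964)].

LEMMA 1. *Let $R^2\ge20p$ and $d_0=p/(4eR)$. There is a lattice $\Lambda$ such that, for every $z$:*

(i) *$|\nu_z*\gamma_v(u)-1|\le e^{-R^2/8}$ whenever $v\ge1$ and $|\operatorname{Im}u|\le R/4$;*

(ii) *if $Y$ is the sum of $Z$ and an independent vector, then $\Pr\{\operatorname{dist}(Y,\Lambda+z)<d_0\}\le2\cdot4^{-p}$.*

PROOF. Choose $\Lambda^\circ$ with minimum distance at least $R$ and covolume at most $|B_R|$. Then $V\ge(2\pi)^p/|B_R|$. At most $(2j+3)^p\le5^{jp}$ points of $\Lambda^\circ$ have $jR\le|\xi|<(j+1)R$. By (3), the error in (i) is at most

$$\sum_{\xi\ne0}e^{-|\xi|^2/4}\le\sum_{j\ge1}5^{jp}e^{-j^2R^2/4}\le e^{-R^2/8}.$$

By (i), the density of $Y$ modulo $\Lambda$ is at most $2/V$. The probability in (ii) is therefore at most $2|B_{d_0}||B_R|(2\pi)^{-p}\le2(ed_0R/p)^p$. □

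LEMMA 2. *There is an absolute constant $A\ge16$ with the following property. Let $n\ge p$ be an integer, let $R=A\sqrt n$, and take $\Lambda$ from Lemma* 1. *For every $z$ there is a function $w$ with $|w-1|\le e^{-R^2/16}$ such that $M=(w\nu_z)*\gamma$ satisfies*

$$|M-1|\le5\exp\{-cn\ln(e+n/r^2)\}$$

*at all complex points within distance $1$ of $B_r$.*

PROOF. Define the orthonormal Hermite polynomials by $e^{u\cdot x-u\cdot u/2}=\sum_\alpha h_\alpha(x)u^\alpha/\sqrt{\alpha!}$. We use those of degree at most $n$, which number at most $4^n$. Cauchy's inequality on the polydisc $|u_i|\le\sqrt{\alpha_i}$ gives

$$|h_\alpha(x)|\le e^{\sqrt n|x|+n/2}.$$

The integrals $\int h_\alpha h_\beta\gamma\,d\nu_z$ have, in the same normalisation, the generating function $e^{u\cdot u'}(\nu_z*\gamma)(u+u')$. Cauchy's inequality and Lemma 1(i) therefore give

$$\Big|\int h_\alpha h_\beta\gamma\,d\nu_z-\delta_{\alpha\beta}\Big|\le e^{n-R^2/8}.$$

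For $|x|>R$ we have $2\sqrt n|x|\le|x|^2/8$. Since $\gamma=2^{p/2}e^{-|x|^2/4}\gamma_2$ and $\int\gamma_2\,d\nu_z\le2$, the region $|x|>R$ contributes at most $2^{1+p/2}e^{n-R^2/8}$ to each integral. For large $A$, the matrix $G_{\alpha\beta}=\int_{B_R}h_\alpha h_\beta\gamma\,d\nu_z$ thus satisfies $\|G-I\|\le1/2$.

Put $y_\alpha=\delta_{\alpha0}-\int h_\alpha\gamma\,d\nu_z$ and

$$w=1+1_{B_R}\sum_\alpha(G^{-1}y)_\alpha h_\alpha .$$

Then, for large $A$,

$$|w-1|\le2\cdot4^ne^{n-R^2/8}e^{(A+1)n}\le e^{-R^2/16}.$$

Together with Lemma 1(i), this gives $|M(u)-1|\le5e^{-R^2/16}\le5e^{-n}$ when $|\operatorname{Im}u|\le1$.

By construction $\int h_\alpha\gamma w\,d\nu_z=\delta_{\alpha0}$. Hence all Taylor coefficients of $M-1$ at $0$ vanish up to degree $n$. Also $|M(u)|\le4e^{|\operatorname{Im}u|^2/2}$. Schwarz's lemma on complex lines gives

$$|M(u)-1|\le5(e|u|^2/n)^{n/2},\qquad|u|\le\sqrt n .$$

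The points in question have $|u|\le2r$. At these points $|M-1|\le5\min\{e^{-n},(4er^2/n)^{n/2}\}$, the second entry being redundant if $2r>\sqrt n$. This implies the assertion. □

The next lemma supplies the decision problem. Its utility is a mixture of Neyman–Pearson problems, in the spirit of the representation of proper scoring rules in Schervish (1989).

LEMMA 3. *Let $R^2\ge20tp$, and take $\Lambda$ from Lemma* 1. *There is a $z$ such that every Markov kernel $\Pi$ from $\mathbf R^p$ to $\Lambda+z$ satisfies*

$$\sup_{\theta\in B_t}\|\Pi N(\theta,I)-\gamma(\cdot-\theta)\nu_z\|_1\ge c\,tp/R^2 .$$

PROOF. *The prior.* Let $\tau^2=t^2/(250p)$ and $v=\tau^2/(1+\tau^2)$. Let $\pi$ be $\bar\pi=N(0,\tau^2I)$ conditioned on $B_t$. Take $\theta\sim\pi$ and $Y=\theta+Z$, and put

$$m=\pi*\gamma,\qquad \iota(y,\theta)=\ln\{\gamma(y-\theta)/m(y)\}.$$

The posterior $\pi_y=e^{\iota(y,\cdot)}\pi$ is $\bar\pi_y=N(vy,vI)$ conditioned on $B_t$. By Markov's inequality $\bar\pi(B_t)\ge1/2$, and $\bar\pi_y(B_t)\ge1/2$ when $|y|\le11\sqrt p$. For such $y$ we have $\pi_y\le2\bar\pi_y$, and $\iota$ differs by at most $\ln2$ from the corresponding function $\bar\iota$ for the prior $\bar\pi$.

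Under that prior, $\bar\iota(Y,\theta)$ is a constant $\iota_0$ plus $\sqrt v/2$ times a difference of two independent $\chi^2_p$ variables. Its variance is $pv\le t^2/250$. Under $\pi\le2\bar\pi$ we have $\mathbf E|Y|^2\le2p$, so Chebyshev's inequality gives

$$\Pr\{|Y|\le10\sqrt p,\ |\iota(Y,\theta)-\iota_0|\le2t\}\ge0.97.\tag{4}$$

*The utility.* Let $J=[\iota_0-3t,\iota_0+3t]$ and

$$U(a,\theta)=\frac1{6t}\int_J\big[1\{\iota(a,\theta)>u\}-e^u\pi\{\iota(a,\cdot)>u\}\big]\,du .$$

Since $\int e^{\iota(a,\cdot)}d\pi=1$, we have $|U|\le1$. The posterior mean of $U(a,\cdot)$ is

$$\frac1{6t}\int\!\!\int_J1\{\iota(a,\theta)>u\}\,(1-e^{u-\iota(y,\theta)})\,du\,\pi_y(d\theta).$$

Let $a$ be drawn from $\Pi(Y,\cdot)$. Let $J'$ be the interval with endpoints $\iota(a,\theta)$ and $\iota(Y,\theta)$, and put $H=\iota(Y,\theta)-\iota(a,\theta)$. Then

$$\mathbf EU(Y,\theta)-\mathbf EU(a,\theta)=\frac1{6t}\,\mathbf E\int_{J\cap J'}|1-e^{u-\iota(Y,\theta)}|\,du .\tag{5}$$

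On the event in (4), the inner integral is at least

$$\int_0^{\min(|H|,t)}(1-e^{-u})\,du\ge c\min(H^2,|H|,t).$$

*The size of $H$.* Put $\sigma^2=vd_0^2$, so that $ct^2p/R^2\le\sigma^2\le t$. Condition on $Y=y$ and on $a$, where $|y|\le10\sqrt p$ and $|a-y|\ge d_0$. Then $\theta\sim\pi_y$, and $H$ equals $\theta\cdot(y-a)$ plus a constant. Under $\bar\pi_y$ it is normal with variance at least $\sigma^2$. Hence $\pi_y(|H|\le\sigma/20)\le0.1$.

For large $\sigma$ we need more. With the convex function $\Phi(x)=\ln\int e^{x\cdot\theta-|\theta|^2/2}\pi(d\theta)$,

$$\int e^{-H/2}d\pi_y=\int\sqrt{d\pi_y\,d\pi_a}=\exp\Big\{\Phi\Big(\frac{y+a}2\Big)-\frac{\Phi(y)+\Phi(a)}2\Big\}.$$

By convexity this does not increase as $a$ moves away from $y$ along a ray. At $|a-y|=d_0\le\sqrt p$ it is at most $2\int\sqrt{d\bar\pi_y\,d\bar\pi_a}=2e^{-\sigma^2/8}$. Thus, if $\sigma\ge8$,

$$\pi_y(H\le\sigma^2/8)\le2e^{-\sigma^2/16}\le0.1 .$$

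Whether $\sigma<8$ or $\sigma\ge8$, we obtain $\min(H^2,|H|,t)\ge c\sigma^2$ with conditional probability at least $0.9$.

By (4) and Lemma 1(ii), the inner integral in (5) is therefore at least $c\sigma^2$ with probability at least $0.97-0.5-0.1$. So (5) is at least $ctp/R^2$, for every $z$ and $\Pi$.

*The translate.* The average of $\nu_z$ over a fundamental domain is Lebesgue measure. We can thus choose $z$ so that

$$\int\!\!\int U(x,\theta)\gamma(x-\theta)\,\nu_z(dx)\,\pi(d\theta)\ge\mathbf EU(Y,\theta).$$

The left side exceeds $\mathbf EU(a,\theta)$ by at least $ctp/R^2$. Since $|U|\le1$, the lemma follows. □

PROOF OF THEOREM 2. Let $n=\lceil C_1\max(k,tp)\rceil$, with $C_1$ a large absolute constant, and let $R=A\sqrt n$. Take $z$ from Lemma 3 and $w$ from Lemma 2, and form the family (1) with $\nu=w\nu_z$.

For $y\ge0$ we have $e+y/\ln(e+y)\ge\sqrt{e+y}$. With $y=L/r^2$ this gives $n\ln(e+n/r^2)\ge C_1L/2$. The bound of Lemma 2 is then at most $\varepsilon/10$, so (2) holds.

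On $\mathbf R^p$, both $w$ and $M$ are within $5e^{-R^2/16}$ of $1$. Hence $\|P_\theta-\gamma(\cdot-\theta)\nu_z\|_1\le Ce^{-R^2/16}$. Since $t\le r$, Lemma 3 gives

$$2\delta(\mathcal N,\mathcal E)\ge ctp/R^2-Ce^{-R^2/16}.$$

These two constants do not depend on $C_1$. For large $C_1$ the second term is at most half the first, and the theorem follows. □

PROOF OF THEOREM 3. Apply Lemma 1 with $R^2=32\max(L,p)$. Then $e^{-R^2/8}\le\varepsilon/10$, so (2) holds on $\mathbf R^p$. Also $d_0^2/\sqrt p\to\infty$. Let

$$F_\theta=\{x:|x-\theta|^2\le p+d_0^2/2\}.$$

By Lemma 1(i), $\int e^{u|x-\theta|^2}P_\theta(dx)\le4(1-2u)^{-p/2}$ for $0\le u<1/2$. Markov's inequality with $u=1/(4\sqrt p)$ shows that $P_\theta(F_\theta)\to1$ uniformly in $\theta$.

In the normal experiment take the prior $N(0,pI)$. The posterior is $N(vY,vI)$ with $v=p/(p+1)$. Let $a$ be any randomised function of $Y$ with values in $\Lambda$, and put $d=|a-vY|$. For $p\ge2$, Lemma 1(ii) applies to $vY$, so $d\ge d_0$ with probability tending to $1$. Given $Y$ and $a$, the variable $|a-\theta|^2$ has mean at least $p-1+d^2$ and variance at most $2p+4d^2$. By Chebyshev's inequality $\Pr(a\in F_\theta)\to0$, uniformly in the choice of $a$. Hence $\delta(\mathcal N,\mathcal E_0)\to1$.

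Now let $\mathcal F=\{N(\theta,\Sigma)\}$. Translating both the input and the output of a kernel by $z$ turns a comparison of $\mathcal E_0$ with $\mathcal F$ into an equally good comparison of $\mathcal E_z$ with $\mathcal F$. Let $\bar{\mathcal E}$ be the experiment in which $z$ is drawn uniformly from a fundamental domain and $x$ is then drawn from $\mathcal E_z$. As $x$ determines $z$, we have $\Delta(\bar{\mathcal E},\mathcal F)\le\Delta(\mathcal E_0,\mathcal F)$.

The density of $x$ is $\gamma(x-\theta)/(\nu_x*\gamma)(\theta)$, so $\Delta(\bar{\mathcal E},\mathcal N)\le Ce^{-R^2/8}$. The triangle inequality gives

$$\Delta(\mathcal E_0,\mathcal N)\le2\Delta(\mathcal E_0,\mathcal F)+Ce^{-R^2/8}.\qquad\square$$

Theorem 4 requires four more lemmas. The first two do not involve the family.

LEMMA 4. *There is an absolute constant $q_0$ with the following property. Let $\nu$ be a positive measure with $|\nu*\gamma-1|\le e^{-\ell}$ on $B(\phi,\rho)$, where $q=\ell/\rho^2\ge q_0$. Let $n$ be the largest even integer not exceeding $\ell/(8\ln q)$, and suppose that $n\ge q_0p$. Put $R=\sqrt n/200$, and let $\nu^*$ be the restriction of $\nu$ to $B(\phi,30\sqrt n)$. Then $R\ge8\rho$ and, for $|u-\phi|\le R$ and $|\xi|\le R$,*

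$$\Big|\int e^{i\xi\cdot(x-u)}\gamma(x-u)\,\nu^*(dx)-e^{-|\xi|^2/2}\Big|\le e^{-n}.\tag{6}$$

PROOF. Take $\phi=0$ and $q_0$ large. Since $n/\rho^2\ge q/(16\ln q)$, we have $R\ge8\rho$. Also $2\sqrt n/\rho\le q$ and $q^n\le e^{\ell/8}$.

For a unit vector $v$, the function $z\mapsto\int e^{zv\cdot x}\gamma\,d\nu-e^{z^2/2}$ is analytic for $|z|<\rho$. It is bounded there by $3e^{\rho^2/2}$, and on the real diameter by $e^{\rho^2/2-\ell}$. At points with $|z|\le\rho/2$, the harmonic measure of the diameter in either half disc is at least $1-(4/\pi)\arctan(1/2)>2/5$. The logarithm of the modulus is subharmonic, so at these points the function is bounded by $3e^{\rho^2/2-2\ell/5}\le e^{-\ell/4}$.

Put $H_j(u)=\int(u\cdot x)^j\gamma\,d\nu-\mathbf E(u\cdot Z)^j$. Cauchy's inequality gives

$$|H_j(u)|\le e^{-\ell/4}\,j!\,(2|u|/\rho)^j,\qquad u\in\mathbf R^p.\tag{7}$$

In particular $\int(v\cdot x)^n\gamma\,d\nu\le2n^{n/2}$. Using the net of unit vectors,

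$$\int|x|^n\gamma\,d\nu\le2\cdot5^p2^nn^{n/2}\le(3\sqrt n)^n.\tag{8}$$

The same bound holds for $\mathbf E|Z|^n$.

Now let $z=u+i\xi$, with $|u|,|\xi|\le R$. The coefficient of $e^{-ij\alpha}$ in the trigonometric polynomial $H_j(u\cos\alpha+\xi\sin\alpha)$ is $2^{-j}H_j(z)$. So (7) gives

$$\sum_{j<n}\frac{|H_j(z)|}{j!}\le e^{-\ell/4}\sum_{j<n}(8R/\rho)^j\le ne^{-\ell/8}\le e^{-2n}.$$

Let $E_n(x)=\sum_{j<n}(z\cdot x)^j/j!$. Then

$$|e^{z\cdot x}-E_n(x)|\le e^{0.3n}\frac{(2R|x|)^n}{n!}\quad\text{if }|x|\le30\sqrt n,$$

$$|E_n(x)|\le e^{0.3n}\Big(\frac{|x|}{30\sqrt n}\Big)^n\quad\text{if }|x|>30\sqrt n .$$

By (8), each bound has integral at most $e^{0.3n}10^{-n}\le e^{-2n}$, under $\gamma\nu$ and under the normal law. Finally, by the Cauchy–Schwarz inequality,

$$\mathbf E\big[e^{u\cdot Z};\,|Z|>30\sqrt n\big]\le e^{R^2}10^{-n/2}\le e^{-1.1n}.$$

Adding the errors gives $|\int e^{z\cdot x}\gamma\,d\nu^*-e^{z\cdot z/2}|\le e^{-n}$. Multiplication by $e^{-|u|^2/2-i\xi\cdot u}$ yields (6). □

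LEMMA 5. *Let $h=\sqrt p/R\le1$. There is a continuous radial probability density $K$ whose characteristic function vanishes outside $B_R$, with the following property. Let $\tilde K=K\gamma/\int K\gamma$, and let $sI$ and $\tilde sI$ be the covariances of $K$ and $\tilde K$. Then $s,\tilde s\le Ch^2$ and, for $v\ge1/4$,*

$$\|K*\gamma_v-\gamma_{v+s}\|_1+\|\tilde K*\gamma_v-\gamma_{v+\tilde s}\|_1\le Ch^2 .$$

PROOF. The density on $\mathbf R$ proportional to $\{\sin(x/6)/x\}^6$ has a finite fourth moment, and its characteristic function is supported in $[-1,1]$. Take $p$ independent variables with this density, multiply by $h$, and apply a uniformly random orthogonal matrix. Let $K$ be the density of the resulting vector $W$.

Under $K$, and also under $\tilde K$, $|W|^2$ is a sum of $p$ independent terms with second moments at most $Ch^4$. So $s,\tilde s\le Ch^2$, and $\operatorname{Var}|W|^2\le Cph^4$ in both cases.

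Let $\chi_{j,a}$ be the noncentral chi-squared density with $j$ degrees of freedom and noncentrality $a$. Then $\|\chi_{j+2,0}-\chi_{j,0}\|_1=\mathbf E|\chi_j^2/j-1|\le\sqrt{2/j}$. The Poisson mixture representation gives

$$\|\partial_a\chi_{p,a}\|_1=\tfrac12\|\chi_{p+2,a}-\chi_{p,a}\|_1\le p^{-1/2}.$$

The distance between two radial laws equals the distance between the laws of their radii. With $W'\sim N(0,sI)$, whose squared norm has the same mean as $|W|^2$, we obtain

$$\|K*\gamma_v-\gamma_{v+s}\|_1\le\frac{\mathbf E\big||W|^2-|W'|^2\big|}{v\sqrt p}\le Ch^2 .$$

The same argument applies to $\tilde K$. □

Now let $\mathcal E$ be $\varepsilon$-flat on $B_r$. Fix an absolute constant $\eta\le10^{-3}$ with $500\eta\le1/q_0$, and put

$$\zeta=e^{-L/5},\qquad\lambda=\eta^3L,\qquad\rho=\min(r/2,\ \eta^2\sqrt L),\qquad b=\lambda/\rho .$$

Then $\eta\sqrt L\le b\le L/4$, $\rho\le\eta b$ and $\rho^2\le\eta\lambda$.

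Since $\Delta\le1$, we may assume that $k\ge C_0tp$, where the absolute constant $C_0$ is chosen last. Then $L\ge C_0p$. If $r\ge\sqrt p$, we have $p\le L^{2/3}$. If $r<\sqrt p$, the inequality $\ln L\le2r\ln(e+L/r^2)$ gives $p\ln L\le2L/C_0$. In either case $p\ln L/L$ is as small as we please. Factors $(CL)^{Cp}$ can therefore be absorbed into any fixed power $e^{cL}$, and we do so without comment. The next two lemmas are proved under this assumption.

LEMMA 6. *Let $\phi,\theta\in B_r$.*

(i) *If $d\ge\max(1,|\theta-\phi|)$, then $P_\phi(|T_\theta-T_\phi|>d/10)\le C(p\varepsilon/d)^{1/2}$.*

(ii) *If $|\theta-\phi|\le L$, then with $P_\phi$-probability at least $1-\zeta$,*

$$|T_\theta-T_\phi|\le\zeta\quad\text{and}\quad\Big|\ln\frac{f_\theta}{f_\phi}-\ln\frac{\gamma(T_\phi-\theta)}{\gamma(T_\phi-\phi)}\Big|\le\zeta .$$

PROOF. The scores have locally bounded second moments. Integrating $\nabla_uf_u=S_uf_u$ along segments and applying Fubini's theorem gives two facts. First, $\|P_u-P_\phi\|_1\le\sqrt2|u-\phi|$. Second, $u\mapsto\mu^u(\theta)$ is locally Lipschitz, with derivative $\mathbf E_u[S_\theta S_u^{\mathsf T}]$ almost everywhere. As $\mathbf E_uS_u=0$, for almost every $u$,

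$$\operatorname{tr}\mathbf{Cov}_u(T_\theta-T_u)=\operatorname{tr}g^u(\theta)+\operatorname{tr}g^u(u)-2\operatorname{div}_u\mu^u(\theta).$$

Average over $u$ in a ball of radius $h\le1$ which contains $\phi$ and lies in $B_r$. On this ball $\mu^u(\theta)$ differs from $u-\theta$ by at most $3\varepsilon d$. By the divergence theorem, the average is at most $2p\varepsilon+6p\varepsilon d/h$. The same holds with $\phi$ in place of $\theta$. Hence

$$\operatorname{ave}_u\operatorname{tr}\mathbf{Cov}_u(T_\theta-T_\phi)\le32p\varepsilon d/h,\qquad|\mathbf E_u(T_\theta-T_\phi)|\le6\varepsilon d.\tag{9}$$

Moreover $P_\phi(F)\le2h+\operatorname{ave}_uP_u(F)$ for every event $F$. Chebyshev's inequality with $h=(p\varepsilon/d)^{1/2}$ proves (i).

For (ii) take $d=L$ and $h=\varepsilon^{1/4}$. The difference of logarithms equals

$$\int_0^1(T_{\phi+x(\theta-\phi)}-T_\phi)\cdot(\theta-\phi)\,dx .$$

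By (9), both this quantity and $|T_\theta-T_\phi|$ have averaged mean square at most $CL^4\varepsilon^{3/4}$. The exceptional probability is at most $2\varepsilon^{1/4}+CL^4\varepsilon^{3/4}\zeta^{-2}\le\zeta$. □

LEMMA 7. *There are a statistic $X\colon\Omega\to\mathbf R^p$ and a measure $Q$ on $\Omega$ with the following properties. Put $Q_\theta=\gamma(X-\theta)Q$, and let $\nu$ be the image of $Q$ under $X$. Then:*

(i) *$\|P_\theta-Q_\theta\|_1+P_\theta(|X-T_\theta|>1)\le Cp/L$ for $\theta\in B_r$;*

(ii) *$|\nu*\gamma-1|\le e^{-\lambda/500}$ on $B_{r-\rho}$.*

PROOF. *A preliminary estimate.* For $j\ge0$, let $N_j$ be a maximal $2^j$-separated subset of $B_r$ containing $0$, and put $D_j=2^{j-1}b$. If $\rho=r/2$, set $\hat\theta=0$. Otherwise let $J$ be the least index with $D_J\ge4|T_0|$, and start from $a_J=0$. Obtain $a_{j-1}$ by projecting $T_{a_j}$ onto $B_r$ and taking a nearest point of $N_{j-1}$. Set $\hat\theta=a_0$.

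Let $G_\theta$ be the event that $|S_\theta|\le b/100$ and that

$$|T_a-T_\theta|\le D_j/10\quad\text{for all }j\ge0\text{ and all }a\in N_j\cap B(\theta,D_j).$$

There are at most $(1+b)^p$ such points for each $j$. Summing Lemma 6(i) gives

$$P_\theta(G_\theta^c)\le\zeta+P_\theta(|S_\theta|>b/100).\tag{10}$$

We claim that on $G_\theta$,

$$|\hat\theta-\theta|\le b/2,\qquad|S_{\hat\theta}|\le b.\tag{11}$$

The second inequality follows from the first and the definition of $G_\theta$. If $\rho=r/2$, the first holds because $r\le2\eta b$. Otherwise let $i$ be least with $D_i\ge|\theta|$. If $i\ge1$, then $|T_0|\ge|\theta|-D_i/10-b/100>D_i/4$. So $J\ge i$ in all cases, and $|a_J-\theta|\le D_J$. If $j\ge1$ and $|a_j-\theta|\le D_j$, then

$$|a_{j-1}-\theta|\le D_j/10+b/100+2^{j-1}\le D_{j-1}.$$

Induction proves (11).

*The measure.* Put $X=T_{\hat\theta}$, $A_a=\{\hat\theta=a,\ |S_a|\le b\}$ and

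$$Q=\sum_a1_{A_a}\,P_a/\gamma(S_a),$$

where $a\in N_0$ runs over the values of $\hat\theta$. On $A_a$ we have $Q_\theta=e^{\Psi}P_a$, with

$$\Psi=S_a\cdot(\theta-a)-|\theta-a|^2/2 .$$

If $\rho=r/2$, then $\Psi\le2\rho b=2\lambda$ on $A_a$. Otherwise $\Psi\le b^2/2=\eta^2L/2$ there. In both cases $\Psi\le L/10$.

Suppose that $|a-\theta|\le4b$, and let $F=\{|\ln(f_\theta/f_a)-\Psi|>2L\zeta\}$. Lemma 6(ii), with preferred point $a$ and then with preferred point $\theta$, gives $P_a(F)\le\zeta$ and $P_\theta(F)\le\zeta$. In the second application, replacing $T_\theta$ by $T_a$ changes the logarithm by at most $L\zeta$. Therefore

$$\|1_{A_a}(P_\theta-Q_\theta)\|_1\le(1+e^{L/10}+4L)\zeta .$$

There are at most $(1+8b)^p$ such $a$, and together they contribute at most $e^{-L/20}$.

If $|a-\theta|>4b$, then $\Psi\le-|a-\theta|^2/4\le-2b^2-|a-\theta|^2/8$ on $A_a$. These sets have total $Q_\theta$-mass at most $(Cp)^pe^{-2b^2}$. With (10) and (11), we conclude that

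$$\|P_\theta-Q_\theta\|_1\le2e^{-\lambda}+P_\theta(|S_\theta|>b/100).\tag{12}$$

By Chebyshev's inequality, (10) and (12) are at most $Cp/L$. By (11) and Lemma 6(ii), $P_\theta(|X-T_\theta|>1)\le P_\theta(G_\theta^c)+(1+b)^p\zeta$. This proves (i).

*Interior points.* Let $\theta\in B_{r-\rho}$, and let $v$ be a unit vector. Apply Lemma 6(ii) and Markov's inequality to $f_{\theta+\rho v}/f_\theta$, whose mean is $1$. This gives

$$P_\theta(v\cdot S_\theta>b/200)\le\zeta+\exp(1-\lambda/200+\rho^2/2).$$

The net of unit vectors then gives $P_\theta(|S_\theta|>b/100)\le e^{-\lambda/400}$. Since $\nu*\gamma(\theta)=Q_\theta(\Omega)$, (ii) follows from (12). □

PROOF OF THEOREM 4. Take $X$, $Q$ and $\nu$ from Lemma 7. Put $\ell=\lambda/500$, and define $q$, $n$ and $R$ as in Lemma 4. Then

$$q_0\le\frac1{500\eta}\le q\le\max(L/r^2,\ 1/\eta).$$

Hence $ck\le n\le L$. For large $C_0$ we have $n\ge q_0p$, and $h^2=p/R^2\le Cp/k$ is as small as we please. Take $K$ and $\tilde K$ from Lemma 5; then $s,\tilde s\le1/4$. Both $p/L$ and $e^{-n/2}$ are at most $Ch^2$.

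The two kernels constructed below do not depend on $\theta$. To analyse them at a given $\theta\in B_r$, choose $\phi\in B_{r-2\rho}$ with $|\phi-\theta|\le2\rho$. Lemma 4 applies on $B(\phi,\rho)$. It gives $|\phi-\theta|\le R/4$ and a measure $\nu^*\le\nu$ satisfying (6).

*From $\mathcal E$ to the normal family.* Report $X+W$, where $W\sim K$ is independent of the data. By (6) at $u=\theta$ and Fourier inversion, the convolution of $\gamma(\cdot-\theta)\nu^*$ with $K$ is uniformly within $e^{-n}|B_R|$ of $(K*\gamma)(\cdot-\theta)$. The image of $Q_\theta$ under $X$ dominates $\gamma(\cdot-\theta)\nu^*$.

Half the $L^1$ distance between two probability densities is the integral of the positive part of their difference. Splitting this integral at $B(\theta,R)$, we find that half the distance between $(K*\gamma)(\cdot-\theta)$ and the law of $X+W$ is at most

$$\|P_\theta-Q_\theta\|_1+e^{-n}|B_R|^2+\Pr(|Z+W|>R)\le Ch^2 .$$

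Lemma 5 now gives

$$\delta(\mathcal E,\mathcal N_{1+s})\le Ch^2.\tag{13}$$

*From the normal family to $\mathcal E$.* Let $K'=\tilde K1_{B_{R/2}}$. Given an observation $y$ from $\mathcal N_{1-\tilde s}$, draw $\omega$ from the subprobability measure

$$\frac{K'(y-X(\omega))\,Q(d\omega)}{\max\{1,\ K'*\nu(y)\}},$$

and assign any remaining mass to a fixed point. For $|y-\phi|\le R$, Fourier inversion and (6) give

$$K'*\nu(y)\le\tilde K*\nu^*(y)\le1+\frac{(2\pi)^{-p}|B_R|e^{-n}}{\int K\gamma}\le1+e^{-n/2}.$$

Here we used Jensen's inequality, $\int K\gamma\ge(2\pi)^{-p/2}e^{-ps/2}$.

Let $B'=B(\theta,R/4)$. If $X\in B'$ and $K'(y-X)>0$, then $|y-\phi|\le R$. On $\{X\in B'\}$, the output law therefore dominates

$$(1-e^{-n/2})\,(K'*\gamma_{1-\tilde s})(X-\theta)\,Q .$$

Write $K'*\gamma_{1-\tilde s}-\gamma=\gamma_{1/2}*F$, where $F=K'*\gamma_{1/2-\tilde s}-\gamma_{1/2}$. By Lemma 5 and Chebyshev's inequality, $\|F\|_1\le Ch^2$.

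We claim that $(1_{B'}\nu)*\gamma_{1/2}(u)\le2$ for all $u$. Projecting $u$ onto $B'$ can only increase the left side, so we may take $u\in B'$. Since $\gamma_{1/2}(x)=2^{p/2}\gamma(x)\,\mathbf Ee^{iZ\cdot x}$, (6) gives

$$\nu^**\gamma_{1/2}(u)\le1+2^{p/2}\{e^{-n}+2\Pr(|Z|>R)\}\le2,$$

because $\Pr(|Z|>R)\le2^{p/2}e^{-R^2/4}$ and $R^2/p$ is large. This proves the claim, and Fubini's theorem gives

$$\int_{B'}|K'*\gamma_{1-\tilde s}-\gamma|(x-\theta)\,\nu(dx)\le2\|F\|_1 .$$

The positive part of $P_\theta$ minus the output law thus has mass at most

$$P_\theta(X\notin B')+\|P_\theta-Q_\theta\|_1+2e^{-n/2}+2\|F\|_1 .$$

By Lemma 7(i) and $\mathbf E_\theta|S_\theta|^2\le2p$, this is at most $Ch^2$. Hence

$$\delta(\mathcal N_{1-\tilde s},\mathcal E)\le Ch^2.\tag{14}$$

*Removing the change of variance.* Let $1/2\le v\le2$. Leaving the observation unchanged gives $\Delta(\mathcal N_v,\mathcal N)\le C\sqrt p\,|v-1|$, by Pinsker's inequality. Rescaling it to match the variances moves the mean by at most $Cr|v-1|$, and gives $\Delta(\mathcal N_v,\mathcal N)\le Cr|v-1|$. So $\Delta(\mathcal N_v,\mathcal N)\le Ct|v-1|$. With (13) and (14),

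$$\Delta(\mathcal E,\mathcal N)\le Cth^2\le Ctp/k.\qquad\square$$
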